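\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\RL}{\mathsf{R}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\ti}{\tilde\imath}
\newcommand{\tj}{\tilde\jmath}

\begin{document}

\begin{frontmatter}
\title{Decentralized PI Control of HVDC Transmission Systems\\
From Global Stability to Assignable Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how fast a multi--terminal high--voltage direct--current system can be regulated by decentralized PI control without giving up global stability. The setting is the standard averaged model, with $RL$ lines and unconstrained duty cycles. For this model the PI passivity--based controller of Zonetti, Ortega and Benchaib is globally stable, but its zero dynamics is only as fast as the converter losses allow. Four contributions are made. First, a nonlinear output with tunable zero dynamics is built from the state, inductance and capacitance of each converter. Second, PIs around this output, with proportional gains above local thresholds, are proved to globally stabilize any assignable equilibrium with positive voltages, even if the converters are lossless. With sufficient integral action, all trajectories converge at any prescribed exponential rate below an explicit bound $\alpha^\star$, with a prefactor that depends on the initial error. The bound is set by the line time constants and the inverter currents. It exceeds $2000\,\mathrm{s}^{-1}$ on the benchmark where a rate of about $0.04\,\mathrm{s}^{-1}$ was reported. Third, two families of networks are given in which no control, centralized or not, is faster than $\alpha^\star$. Fourth, the guarantees are extended to references that violate the power flow equations by a quantified amount.
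\end{abstract}

\begin{keyword}
multi--terminal HVDC systems \sep passivity--based control \sep decentralized PI control \sep convergence rate \sep zero dynamics \sep performance limitations
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

High--voltage direct--current (HVDC) grids link remote renewable generation to alternating--current networks through voltage--source rectifiers (VSRs). These converters are nonlinear, operate over a wide range, and are too far apart for their inner control loops to exchange data. An inner loop should therefore be decentralized, stable for large signals, and fast.

The first two requirements were met by Zonetti, Ortega and Benchaib \cite{ZOB}, who built on the passivity of the incremental model \cite{SV,JOGC,HOLE}. Their main result \cite[Prop.~4.2]{ZOB} states that, if every component is dissipative, a decentralized PI passivity--based controller (PI--PBC) makes any assignable equilibrium globally asymptotically stable (GAS). The third requirement was not met by this controller. The zero dynamics of its output decays at a rate proportional to the converter losses, about $0.04\,\mathrm{s}^{-1}$ in their benchmark. An extra voltage feedback that preserves GAS is given in \cite[Prop.~6.4]{ZOB}, but its speed is supported only by simulations.

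The PI--PBC has since been extended to tracking \cite{CIS}, modular multilevel converters \cite{BER}, output feedback \cite{BONH} and discrete time \cite{MOR}. The closest work to the present one is \cite{ZBOM}. It proves exponential convergence under PID--PBC, with a guaranteed rate that vanishes with the dissipation. It also adds a leakage to the integrator to gain speed and robustness, and treats input saturation. That paper keeps the linear output and the assumption of strictly positive dissipation, and leaves the use of other outputs open \cite[Rem.~2]{ZBOM}. Passive maps of a different kind, which involve time derivatives of the port variables, are used in \cite{KCSP}. Decentralized designs with a prescribed decay rate exist for small--signal models of AC grids \cite{GE}. No result seems to be available that combines global stability of the nonlinear HVDC model with an assignable rate, or that says which rates can be guaranteed.

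The objective of this paper is to provide such a result. Its contributions are listed below.
\begin{description}
\item[(C1)] A new output is constructed, in which the references of the PI--PBC are scheduled by the energy stored in the VSR. It has tunable zero dynamics and satisfies a \emph{global} dissipation inequality with a non--quadratic storage function. A constant schedule gives back the output of \cite{ZOB}.

\item[(C2)] For every assignable equilibrium with positive voltages, and every rate $\alpha$ below the explicit number $\alpha^\star$ in \eqref{astar}, decentralized PIs around this output achieve GAS and make all trajectories converge at rate $\alpha$. The gains need only satisfy local lower bounds. No converter losses are required.

\item[(C3)] The bound $\alpha^\star$ cannot be raised in general. No control is faster on a grid that has a cycle and a single cable type, provided the lines set the bound, or on a family of three--terminal grids in which an inverter sets it. It is also shown that, for a single VSR, an output with fast zero dynamics cannot be stabilizing for all positive PI gains.

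\item[(C4)] The controller does not use the equilibrium it converges to. As a result, stability and rate are retained when the references miss the power flow equations by a quantified amount.
\end{description}

These improvements have a price. Unlike the PI--PBC, the new controller uses the inductance and capacitance of its own converter, and its gains cannot be arbitrarily small. Unlike \cite{ZBOM}, saturation is not considered.

Several ingredients are borrowed. The stored energy is a familiar coordinate in flatness--based control of rectifiers \cite{GSRG}. Compensating a shortage of passivity with proportional gain is classical \cite{BIW}, and is applied to PI control in \cite{PMSM}. The interpolation formula \eqref{Sigma} uses Shepard's inverse--distance weights \cite{SHE}. Cross terms between plant and integrator states are used in \cite{ZBOM}, and (C4) is in the spirit of equilibrium--independent passivity \cite{HAP}. The new element is a storage function that is valid on the whole state space, although the control cannot act directly on the stored energy and the input matrix loses rank at zero voltage.

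Section \ref{sec2} recalls the model, and Section \ref{sec3} describes its equilibria and defines $\alpha^\star$. Contributions (C1) and (C2) are proved in Section \ref{sec4}, (C3) in Section \ref{sec5}, and (C4) in Section \ref{sec6}. Section \ref{sec7} concludes.

\medskip
\noindent\textbf{Notation.} The symbol $\col(\cdot)$ stacks its arguments in a column, $|\cdot|$ is the Euclidean norm, $\mathbb I_n$ is the identity matrix, and gradients are columns. A star marks an equilibrium value and a tilde the deviation from it. The index $k$ refers to VSRs and $l$ to lines, and $l\sim k$ means that line $l$ ends at VSR $k$. The index $k$ is dropped when a single VSR is discussed.

\section{Energy--based Modeling}\label{sec2}

\subsection{Assumptions}
The model is that of \cite{ZOB}, written in currents and voltages. The following assumptions hold throughout.
\begin{description}
\item[(A1)] The VSRs are balanced and synchronized, and are described by their averaged $dq$ model. States and duty cycles are unconstrained.
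\item[(A2)] All parameters are constant. Inductances, capacitances, line resistances and AC voltages are positive. The resistance and conductance of each VSR are \emph{nonnegative}.
\end{description}

\subsection{Voltage source rectifiers}
Each of the $n$ VSRs has state $z=\col(i,v)\in\rea^3$, where $i=\col(i_d,i_q)$ is the AC current and $v$ the DC voltage. It obeys
\begin{equation}\label{vsr}
L\frac{di}{dt}=E-Zi-vu,\qquad C\frac{dv}{dt}=i^\top u-Gv-j,\qquad
E:=\begin{bmatrix}v_d\\0\end{bmatrix},\quad
Z:=\begin{bmatrix}R&-\omega L\\ \omega L&R\end{bmatrix}.
\end{equation}
Here $u\in\rea^2$ is the duty cycle, $j$ is the current sent to the DC grid, and $v_d>0$ is the AC voltage. The input matrix is
$$
g(z):=\begin{bmatrix}-(v/L)\mathbb I_2\\ i^\top/C\end{bmatrix}.
$$
The space $\rea^3$ is given the inner product $\langle z,z'\rangle:=Li^\top i'+Cvv'$, with norm $\|\cdot\|$. Setting $r:=\|z\|$, the stored energy is $H=r^2/2$, and
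\begin{equation}\label{balance}
\dot H=E^\top i-P(z)-vj,\qquad P(z):=R|i|^2+Gv^2 .
\end{equation}
The control is absent from \eqref{balance} because $g^\top\nabla H=0$. In other words, it only moves the state along the spheres $r=\text{const}$.

\subsection{Overall interconnected system}
The VSRs are the nodes of a graph with $\ell$ lines, no self--loops and incidence matrix $M\in\rea^{n\times\ell}$. With $\mathbf v:=\col(v_k)$, the line currents $I=\col(I_l)$ satisfy
\begin{equation}\label{lines}
\LL_l\dot I_l=-\RL_lI_l+(M^\top\mathbf v)_l,\qquad j_k=(MI)_k .
\end{equation}
The overall state is $x:=\col(z_1,\dots,z_n,I)$, and $Y:=M\operatorname{diag}\{\RL_l^{-1}\}M^\top$ is the conductance matrix of the grid.

\section{Assignable Equilibria and Rates}\label{sec3}

Let $\mathcal E$ be the set of points $x^\star$, with all $v_k^\star>0$, that are equilibria of \eqref{vsr}, \eqref{lines} for some constant control. At each VSR set $\rho^\star:=i^\star/v^\star$.

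\begin{lemma}\label{lemeq}
A point with positive voltages belongs to $\mathcal E$ if and only if $\RL_lI_l^\star=(M^\top\mathbf v^\star)_l$ for all $l$ and, at every VSR,
\begin{equation}\label{pf}
E^\top\rho^\star-(G+R|\rho^\star|^2)v^\star=j^\star,\qquad\text{where } j_k^\star=(Y\mathbf v^\star)_k .
\end{equation}
The equilibrium control is $u^\star=(E-Zi^\star)/v^\star$.
\end{lemma}
\begin{proof}
At equilibrium, \eqref{lines} gives $I^\star$ and $j^\star$, and the first equation of \eqref{vsr} gives $u^\star$. The second equation of \eqref{vsr} then reduces to \eqref{pf}.
\end{proof}

Equations \eqref{pf} are the power flow equations of \cite{ZOB}. For $x^\star\in\mathcal E$ define, at each VSR,
\begin{equation}\label{rates}
\lambda_0:=\frac{G+R|\rho^\star|^2}{C+L|\rho^\star|^2},\qquad
\beta:=\frac{2Ri_d^\star-v_d}{Li_d^\star}\quad(\text{if } i_d^\star\neq0),
\end{equation}
and
$$
\Lambda:=\begin{cases}\beta&\text{if } i_q^\star=0,\ i_d^\star\ne0 \text{ and }\beta\ge\lambda_0,\\ +\infty&\text{otherwise.}\end{cases}
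$$
The number $\lambda_0$ is the rate of the zero dynamics of the PI--PBC \cite[Prop.~5.1]{ZOB}. The central quantity of this paper is
\begin{equation}\label{astar}
\alpha^\star:=\min\{\alpha_L,\Lambda_1,\dots,\Lambda_n\},\qquad \alpha_L:=\min_l\frac{\RL_l}{\LL_l},
\end{equation}
with $\alpha_L=+\infty$ if there are no lines. It is always positive, since $\beta=0$ forces $R>0$ and hence $\lambda_0>0$.

\begin{remark}
A VSR imposes no limit if it exchanges reactive power, or if $0\le i_d^\star\le v_d/(2R)$. An inverter ($i_d^\star<0$) has $\Lambda\ge v_d/(L|i_d^\star|)$. Thus $\alpha^\star$, unlike $\lambda_0$, does not become small when the converters become efficient.
\end{remark}

\section{Main Result: Fast Inner Loop Control}\label{sec4}

Up to a constant factor, the output of the PI--PBC is $i-\rho^\star v$, which vanishes on a straight line. In this section the line is bent into a curve along which the VSR settles quickly. A storage function adapted to the curve is then constructed, and the loop is closed with a PI.

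\subsection{Scheduling the references}

\begin{definition}
A \emph{schedule} is a smooth map $\rho:\rea\to\rea^2$ that is constant on $(-\infty,s_0]$ and on $[s_1,\infty)$, for some $0<s_0<s_1$. The following functions of $s\in\rea$ are attached to it:
\begin{gather*}
m:=\sqrt{C+L|\rho|^2},\qquad \nu:=\frac sm,\qquad p:=\frac{\col(\rho,1)}{m},\qquad \gamma:=sp=\col(\nu\rho,\nu),\\
q(s):=\int_0^sm(s')\,ds',\qquad f:=E^\top\rho-(G+R|\rho|^2)\nu,\qquad \lambda:=-\frac{f'}{m}.
\end{gather*}
The schedule is \emph{admissible} if $\nu'>0$ and $f'\le0$ on $\rea$.
\end{definition}

Since $\|p\|=1$, the curve $\gamma$ meets the sphere of radius $r>0$ exactly at the two points $\gamma(\pm r)$. By \eqref{balance}, a motion $z=\gamma(s)$ with $s\ne0$ satisfies $m(s)\dot s=f(s)-j$. Hence $\nu(s)$ and $f(s)$ are the steady--state DC voltage and current at $\gamma(s)$, and $\lambda(s)$ is the local rate of the motion on the curve. Admissibility means that the current does not increase with the voltage, as in a droop characteristic. Differentiation gives
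\begin{equation}\label{slopes}
m^2\nu'=m-L\nu\rho^\top\rho',\qquad
m\lambda=(G+R|\rho|^2)\nu'-(E-2R\nu\rho)^\top\rho' .
\end{equation}

\begin{lemma}\label{lemsched}
Let $v^\star>0$, $s^\star:=\|z^\star\|$ and $0<\alpha<\Lambda$. There is an admissible schedule with $\gamma(s^\star)=z^\star$ and $\lambda(s^\star)>\alpha$.
\end{lemma}
\begin{proof}
Take $\rho(s)=\rho^\star+\sigma(s-s^\star)\eta$. Here $\eta\in\rea^2$, and $\sigma$ is smooth with $\sigma(0)=0$, $\sigma'(0)=1$, $0\le\sigma'\le1$, and $\sigma'=0$ outside $(-\tau,\tau)$, where $0<\tau<s^\star$. This is a schedule, and $\gamma(s^\star)=z^\star$.

First, $\eta$ is chosen so that $\nu'>0$ and $\lambda>\alpha$ at $s^\star$. If $i_q^\star\ne0$ or $i^\star=0$, there are vectors $\eta$ orthogonal to $i^\star$ with $E^\top\eta$ arbitrarily negative. For these, \eqref{slopes} gives $\nu'=1/m$ and $\lambda=\lambda_0-E^\top\eta/m$, which is as large as desired. If $i_q^\star=0\ne i_d^\star$, then $E-2Ri^\star=-\beta Li^\star$ and \eqref{slopes} gives
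$$
\lambda=\beta+(\lambda_0-\beta)m\nu'\qquad\text{at } s^\star .
$$
In this case $\nu'(s^\star)$ takes any positive value for a suitable $\eta$, and the supremum of $\lambda$ over these values is $\Lambda$.

Next, $\tau$ is chosen. Where $\sigma'=0$, \eqref{slopes} gives $\nu'>0$ and $\lambda\ge0$. Elsewhere $(s,\rho(s))$ is within $O(\tau)$ of $(s^\star,\rho^\star)$. For fixed $(s,\rho)$, the values of $\nu'$ and $\lambda$ given by \eqref{slopes} are affine in $\sigma'$. At $\sigma'=0$ they are positive and nonnegative, respectively. At $\sigma'=1$ both are positive for small $\tau$, by continuity. Therefore $\nu'>0$ and $\lambda\ge0$ for all $\sigma'\in[0,1]$.
\end{proof}

\subsection{A new output}

Fix a schedule, and let $\rho_0,m_0,p_0$ be the values of $\rho,m,p$ at $s=0$. For $z\ne0$ define
\begin{gather*}
a:=\frac{\|z-\gamma(r)\|^2}{2r^2}=1-\frac{\langle z,p(r)\rangle}{r},\qquad
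b:=\frac{\|z-\gamma(-r)\|^2}{2r^2}=1+\frac{\langle z,p_0\rangle}{r},\\
\Delta:=q(r)-q(-r).
\end{gather*}
The proposed output is
\begin{equation}\label{y}
y:=\frac{\Delta}{r(a+b)^2}\left[\frac{b}{m(r)}\big(i-\rho(r)v\big)+\frac{a}{m_0}\big(i-\rho_0v\big)\right],
\end{equation}
with $y=0$ at $z=0$. It has the form $v^{\rm ref}i-i^{\rm ref}v$ of the PI--PBC output, with references that are static functions of the local state. The weights are chosen so that $y$ derives from the potential
\begin{equation}\label{Sigma}
\Sigma(z):=\frac{b\,q(r)+a\,q(-r)}{a+b}=q(r)-\frac{a\Delta}{a+b}=q(-r)+\frac{b\Delta}{a+b},\qquad \Sigma(0):=0 .
\end{equation}

\begin{lemma}\label{lemgeo}
Let $d(z):=\min\{\|z-\gamma(r)\|,\|z-\gamma(-r)\|\}$.
\begin{enumerate}
\item[(i)] $\Sigma$ is smooth on $\rea^3$, and its derivatives of order $\mathsf n\ge1$ are $O((1+r)^{1-\mathsf n})$.
\item[(ii)] $y=g^\top\nabla\Sigma$.
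\item[(iii)] $\nabla\Sigma(\gamma(s))=\col(L\rho(s),C)$ and $y(\gamma(s))=0$ for all $s\in\rea$.
\item[(iv)] There is $c>0$ such that $|y(z)|\ge c\,d(z)$ for all $z\in\rea^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p=p(r)$ and $\bar m:=\max m$. The last entries of $p$ and $p_0$ are at least $1/\bar m$, so $\|p+p_0\|^2\ge4C/\bar m^2$. Also $a=\frac12\|z/r-p\|^2$ and $b=\frac12\|z/r+p_0\|^2$. It follows that
\begin{equation}\label{basic}
\frac{C}{\bar m^2}\le\frac{\|p+p_0\|^2}{4}\le a+b\le4,\qquad
1+\langle p,p_0\rangle\ge\frac{2C}{\bar m^2},\qquad \Delta\ge2\sqrt C\,r .
\end{equation}

(i) By \eqref{basic}, $\Sigma$ is smooth away from the origin. For $0<r\le s_0$ one has $p=p_0$, $a+b=2$ and $q(\pm r)=\pm m_0r$. Hence $\Sigma=L\rho_0^\top i+Cv$ near the origin. For $r\ge s_1$, the functions $a$ and $b$ are homogeneous of degree zero and $q(\pm r)$ are affine in $r$. There $\Sigma$ is a sum of smooth homogeneous functions of degrees one and zero, which gives the bounds.

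(ii) Since $g^\top\nabla r=0$,
$$
g^\top\nabla a=-\frac{i-\rho(r)v}{r\,m(r)},\qquad g^\top\nabla b=\frac{i-\rho_0v}{r\,m_0}.
$$
Differentiating the second expression in \eqref{Sigma} yields \eqref{y}. At $z=0$ both sides vanish.

(iii) At $\gamma(s)$ with $s>0$, the nonnegative function $a$ vanishes, and therefore so does $\nabla a$. Thus $\nabla\Sigma=m(s)\nabla r=\col(L\rho(s),C)$. For $s<0$ the same argument applies to $b$ and the last expression in \eqref{Sigma}. The case $s=0$ follows from the formula found in (i). Then (ii) gives $y=i-\rho(s)v=0$.

(iv) Let $z\ne0$ and $N:=bp+ap_0=:\col(N_i,N_v)$. The bracket in \eqref{y} equals $N_vi-N_iv$. Moreover
$$
\langle N,z\rangle=r(b-a),\qquad \|N\|^2=a^2+b^2+2ab\langle p,p_0\rangle .
$$
Hence the squared distance from $z$ to the line $\rea N$ is $2r^2ab(1+\langle p,p_0\rangle)/\|N\|^2$. This distance is at most the norm of $z-(v/N_v)N=\col(N_vi-N_iv,0)/N_v$. Therefore
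$$
L|N_vi-N_iv|^2\ge 2r^2ab\,\big(1+\langle p,p_0\rangle\big)\frac{N_v^2}{\|N\|^2}.
$$
Now $N_v\ge(a+b)/\bar m\ge\|N\|/\bar m$. Also $2r^2ab\ge(a+b)d^2/2$, because $d^2=2r^2\min\{a,b\}$. The claim follows from \eqref{basic} and \eqref{y}.
\end{proof}

\subsection{Dissipativity of the incremental model}

The \emph{local data} of a VSR consist of its parameters, an admissible schedule, two numbers $\alpha>0$ and $\epsilon>0$, and a nonempty compact set $\mathcal B\subset(0,\infty)$ on which $\lambda>\alpha$. In the rest of this section $c$ and $\kappa$ denote positive constants that depend only on the local data, and may change from line to line. In particular, they depend neither on the point $s^\star\in\mathcal B$ nor on the PI gains.

For $s^\star\in\mathcal B$ set $z^\star:=\gamma(s^\star)$, $j^\star:=f(s^\star)$ and $u^\star:=(E-Zi^\star)/v^\star$. These values form an equilibrium of \eqref{vsr}. They range over a compact set, on which $v^\star$ is bounded away from zero. Define
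\begin{equation}\label{S}
S(z):=H(z)-H(z^\star)-v^\star\big[\Sigma(z)-\Sigma(z^\star)\big],\qquad
\pi:=-\tilde v\tj+\epsilon\tj^{\,2}.
\end{equation}

\begin{proposition}\label{prodis}
The function $S$ satisfies $c\|\tilde z\|^2\le S(z)\le\kappa\|\tilde z\|^2$ on $\rea^3$. Along \eqref{vsr}, for all $z$, $u$ and $j$,
\begin{equation}\label{glob}
\dot S\le-c\min\{\|\tilde z\|^2,1\}+\kappa|y|^2-v^\star y^\top\tilde u+\pi .
\end{equation}
Furthermore, there is $r_0>0$, depending only on the local data, such that $\|\tilde z\|\le r_0$ implies $|\tilde v|\le v^\star/2$ and
\begin{equation}\label{loc}
\dot S\le-2\alpha S-c\|\tilde z\|^2+\kappa|y|^2-v^\star y^\top\tilde u+\pi .
\end{equation}
\end{proposition}
\begin{proof}
The schedule is constant on two half--lines. Hence $p$ and $\gamma$ are globally Lipschitz, and $\nu'\ge c$.

\emph{Step 1: bounds on $S$.} Using $m\nu=s$, $\Sigma(z^\star)=q(s^\star)$ and \eqref{Sigma},
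$$
S=U(r)+v^\star\frac{a\Delta}{a+b},\qquad U(s):=\int_{s^\star}^sm(s')\big(\nu(s')-v^\star\big)ds' .
$$
With \eqref{basic}, this gives $S\ge c\,[(r-s^\star)^2+ra]$. On the other hand,
$$
\|z-s^\star p(r)\|^2=(r-s^\star)^2+2s^\star ra,\qquad \|s^\star p(r)-z^\star\|\le\kappa|r-s^\star| .
$$
The lower bound follows for $z\ne0$, and at $z=0$ by continuity. By Lemma \ref{lemgeo}(iii),
\begin{equation}\label{gradS}
\nabla S(\gamma(s))=(\nu(s)-v^\star)\col(L\rho(s),C).
\end{equation}
Thus $S$ and $\nabla S$ vanish at $z^\star$. The Hessian of $S$ is bounded by Lemma \ref{lemgeo}(i), which gives the upper bound.

\emph{Step 2: the derivative of $S$.} Let $F(z)$ be the vector field of \eqref{vsr} for $u=u^\star$ and $j=j^\star$. It is affine and vanishes at $z^\star$. Set $\Phi:=\nabla S^\top F$ and $h:=C^{-1}\partial\Sigma/\partial v$. By Lemma \ref{lemgeo}(ii),
\begin{equation}\label{Sdot}
\dot S=\Phi(z)-v^\star y^\top\tilde u-\tilde v\tj+v^\star(h-1)\tj .
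\end{equation}
The function $h$ is globally Lipschitz and equals one on the curve, so $|h-1|\le\kappa d$. Young's inequality then gives
\begin{equation}\label{Sdot2}
\dot S\le\Phi(z)+\kappa d^2-v^\star y^\top\tilde u+\pi .
\end{equation}
By \eqref{balance}, $\Phi=-P+\Psi$ with $\Psi:=E^\top i-j^\star v-v^\star\nabla\Sigma^\top F$. By Lemma \ref{lemgeo}(i), the first and second derivatives of $\Psi$ are bounded. Since $|\nabla P|^2\le\kappa P$,
\begin{equation}\label{Phi}
|\nabla^2\Phi|\le\kappa,\qquad |\nabla\Phi|^2\le\kappa(1+P),\qquad \nabla\Phi(z^\star)=0 .
\end{equation}
The last identity holds because both $\nabla S$ and $F$ vanish at $z^\star$.

\emph{Step 3: estimates on the curve.} Write $\tilde s:=s-s^\star$. From \eqref{gradS} and \eqref{vsr},
$$
\Phi(\gamma(s))=-D(s),\qquad D(s):=\big(\nu(s)-v^\star\big)\big(j^\star-f(s)\big).
$$
The function $f$ is nonincreasing, and $f'\le-c$ on a neighborhood of $\mathcal B$. Hence $|f(s)-j^\star|\ge c\min\{|\tilde s|,1\}$, the two factors of $D$ have the same sign, and
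\begin{equation}\label{D}
D(s)\ge c\min\{\tilde s^2,1\}.
\end{equation}
Next it is shown that
\begin{equation}\label{key}
|\nabla\Phi(\gamma(s))|^2\le\kappa D(s)\qquad\text{for all }s\in\rea .
\end{equation}
On either half--line where $\rho$ is constant, let $\hat G:=G+R|\rho|^2$. There $P(\gamma(s))=\hat G\nu^2$ and $D=\hat G\nu^2+O(1+|\nu|)$. Whether $\hat G$ is zero or positive, there is then $s_2\ge1$, depending only on the local data, such that $P(\gamma(s))\le2D(s)$ for $|\tilde s|\ge s_2$. For such $s$, \eqref{key} follows from \eqref{Phi} and \eqref{D}. For $|\tilde s|\le s_2$, \eqref{Phi} gives $|\nabla\Phi(\gamma(s))|\le\kappa|\tilde s|$, and \eqref{D} gives $D\ge c\tilde s^2$. This proves \eqref{key}.

\emph{Step 4: proof of \eqref{glob}.} Given $z$, choose $s\in\{r,-r\}$ with $\|z-\gamma(s)\|=d$. Taylor's formula at $\gamma(s)$, together with \eqref{Phi} and \eqref{key}, yields
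$$
\Phi(z)\le-D(s)+\kappa\sqrt{D(s)}\,d+\kappa d^2\le-\tfrac12D(s)+\kappa d^2 .
$$
Since $\|\tilde z\|\le d+\kappa|\tilde s|$, \eqref{D} implies $\min\{\|\tilde z\|^2,1\}\le\kappa(D(s)+d^2)$. Therefore $\Phi\le-c\min\{\|\tilde z\|^2,1\}+\kappa d^2$. Now \eqref{glob} follows from \eqref{Sdot2} and Lemma \ref{lemgeo}(iv).

\emph{Step 5: proof of \eqref{loc}.} Let $\|\tilde z\|\le r_0$, with $r_0$ small enough to ensure $|\tilde v|\le v^\star/2$. Then $|r-s^\star|\le r_0$ and $\|z-\gamma(r)\|\le\kappa r_0$. The point $\gamma(-r)$ has negative voltage, so $\|z-\gamma(-r)\|\ge\sqrt C\,v^\star/2$. For small $r_0$ the choice in Step 4 is therefore $s=r$. The function $\Phi_\alpha:=\Phi+2\alpha S$ has a bounded Hessian and zero gradient at $z^\star$. Uniformly in $s^\star\in\mathcal B$,
$$
\Phi_\alpha(\gamma(s))=-D(s)+2\alpha U(s)=-m(s^\star)\nu'(s^\star)\big[\lambda(s^\star)-\alpha\big]\tilde s^2+O(|\tilde s|^3).
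$$
After reducing $r_0$ once more, Taylor's formula at $\gamma(s)$ gives
$$
\Phi_\alpha(z)\le-c\tilde s^2+\kappa|\tilde s|d+\kappa d^2\le-c\|\tilde z\|^2+\kappa d^2 .
$$
Combining this with \eqref{Sdot2} and Lemma \ref{lemgeo}(iv) proves \eqref{loc}.
\end{proof}

\subsection{PI passivity--based control}

Each VSR is equipped with the controller
\begin{equation}\label{pi}
u_k=K_{P,k}\,y_k+K_{I,k}\,\zeta_k,\qquad \dot\zeta_k=y_k,
\end{equation}
where $y_k$ is given by \eqref{y} and the gains are constant symmetric $2\times2$ matrices. Only $z_k$ is measured. With $\zeta_k^\star:=K_{I,k}^{-1}u_k^\star$, the size of the closed--loop error is
$$
\mathcal N:=\Big(\sum_k\big(\|\tilde z_k\|^2+|\tilde\zeta_k|^2\big)+\sum_l\LL_l\tilde I_l^2\Big)^{1/2}.
$$

\begin{proposition}\label{propi}
Let $0<\alpha<\alpha_L$. Let local data be given at every VSR, with this $\alpha$ and with
\begin{equation}\label{eps}
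2\epsilon_k\sum_{l\sim k}\frac1{\RL_l-\alpha\LL_l}\le1 .
\end{equation}
There are thresholds $\theta_k>0$, each determined by the local data of VSR $k$, such that the following holds for the closed loop \eqref{vsr}, \eqref{lines}, \eqref{pi} and any $x^\star\in\mathcal E$ with $z_k^\star\in\gamma_k(\mathcal B_k)$ for all $k$.
\begin{enumerate}
\item[(i)] If $K_{P,k}\ge\theta_k\mathbb I_2$ and $K_{I,k}>0$ for all $k$, then $(x^\star,\zeta^\star)$ is GAS.
\item[(ii)] If in addition $K_{I,k}\ge2\alpha K_{P,k}$ for all $k$, then every trajectory satisfies
\begin{equation}\label{rate}
\mathcal N(t)\le\mu\big(\mathcal N(0)\big)\,\mathcal N(0)\,e^{-\alpha t},\qquad t\ge0 .
\end{equation}
The nondecreasing function $\mu$ depends only on which local data and gains occur in the network. It does not otherwise depend on the number of VSRs or on the graph.
\end{enumerate}
\end{proposition}
\begin{proof}
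Define
$$
W_k:=S_k+\frac{v_k^\star}{2}\tilde\zeta_k^\top K_{I,k}\tilde\zeta_k,\qquad
W_L:=\frac12\sum_l\LL_l\tilde I_l^2,\qquad W:=W_L+\sum_kW_k .
$$
By Proposition \ref{prodis}, $W$ lies between two positive multiples of $\mathcal N^2$.

\emph{Step 1: the lines.} By \eqref{eps} and the Cauchy--Schwarz inequality,
$$
2\epsilon_k\tj_k^{\,2}\le\sum_{l\sim k}(\RL_l-\alpha\LL_l)\tilde I_l^2 .
$$
Every line has two ends, so summation over $k$ gives
\begin{equation}\label{WL}
\dot W_L=-\sum_l\RL_l\tilde I_l^2+\sum_k\tilde v_k\tj_k\le-2\alpha W_L-\sum_k\pi_k .
\end{equation}

\emph{Step 2: global convergence.} Substitute $\tilde u=K_Py+K_I\tilde\zeta$ in \eqref{glob}. If $\theta_k$ is large enough, the term $-v^\star y^\top K_Py$ dominates $\kappa|y|^2$, and
\begin{equation}\label{Wk}
\dot W_k\le-c\min\{\|\tilde z_k\|^2,1\}+\pi_k .
\end{equation}
With \eqref{WL}, this gives $\dot W\le0$. Hence the equilibrium is stable, and all solutions are bounded and defined for $t\ge0$.

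At each VSR introduce the cross term $X:=L\tilde\zeta^\top\ti$. From \eqref{vsr},
\begin{equation}\label{X}
\dot X=Ly^\top\ti-\tilde\zeta^\top(Z\ti+u^\star\tilde v)-v\,\tilde\zeta^\top(K_Py+K_I\tilde\zeta).
\end{equation}
Fix $w>0$ and let $W(0)\le w$. Denote by $c_w,\kappa_w$ positive constants that may depend on $w$ and the gains, as well as on the local data. Along the trajectory $\|\tilde z\|+|\tilde\zeta|\le\kappa_w$. Consequently $|y|\le\kappa_w\|\tilde z\|$ and $\min\{\|\tilde z\|^2,1\}\ge c_w\|\tilde z\|^2$. Writing $v=v^\star+\tilde v$ in \eqref{X},
$$
\dot X\le-v^\star\tilde\zeta^\top K_I\tilde\zeta+\kappa_w\|\tilde z\|\big(\|\tilde z\|+|\tilde\zeta|\big)
\le-\frac{v^\star}{2}\tilde\zeta^\top K_I\tilde\zeta+\kappa_w\|\tilde z\|^2 .
$$
In view of \eqref{Wk}, a sufficiently small $\delta_k>0$ ensures both $|\delta_kX_k|\le W_k/2$ and
$$
\frac{d}{dt}(W_k+\delta_kX_k)\le-c_w(W_k+\delta_kX_k)+\pi_k .
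$$
Add these inequalities to \eqref{WL}, and let $c_w$ be the least of the individual rates and $2\alpha$. The result is
\begin{equation}\label{slow}
W(t)\le3W(0)e^{-c_wt}\qquad\text{whenever }W(0)\le w .
\end{equation}
Since $w$ is arbitrary, (i) is proved.

\emph{Step 3: the rate.} Let $K_I\ge2\alpha K_P$ and $V_k:=W_k+4\alpha X_k$. Since $W_k\ge c\|\tilde z\|^2+\alpha v^\star\theta_k|\tilde\zeta|^2$, a large $\theta_k$ ensures $|4\alpha X_k|\le W_k/2$. Suppose that $\|\tilde z\|\le r_0$, so that $\chi:=v/v^\star\in[\frac12,\frac32]$. From \eqref{loc} and \eqref{X},
\begin{equation}\label{V}
\dot V_k+2\alpha V_k-\pi_k\le-c\|\tilde z\|^2+\kappa|y|^2+\kappa\|\tilde z\|\big(|y|+|\tilde\zeta|\big)-v^\star\mathcal Q ,
\end{equation}
where all the terms containing gains have been collected in
$$
\mathcal Q:=y^\top K_Py+4\alpha\chi\,\tilde\zeta^\top K_Py+\alpha(4\chi-1)\,\tilde\zeta^\top K_I\tilde\zeta .
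$$
Set $\xi_1:=K_P^{1/2}y$ and $\xi_2:=\alpha K_P^{1/2}\tilde\zeta$. Then
$$
\mathcal Q\ge|\xi_1|^2+4\chi\,\xi_1^\top\xi_2+(8\chi-2)|\xi_2|^2 .
$$
The $2\times2$ coefficient matrix of this form has determinant $2-4(\chi-1)^2\ge1$ and trace in $[3,11]$. Its eigenvalues are thus at least $1/11$, and
$$
\mathcal Q\ge\frac{\theta_k}{11}\big(|y|^2+\alpha^2|\tilde\zeta|^2\big).
$$
By Young's inequality, the right--hand side of \eqref{V} is nonpositive when $\theta_k$ is large. All three conditions imposed on $\theta_k$ involve only the local data.

By the lower bound on $S_k$, there is $w_0>0$, independent of the gains, such that $W\le w_0$ implies $\|\tilde z_k\|\le r_{0,k}$ for all $k$. The set $\{W\le w_0\}$ is invariant. On it, the function $V:=W_L+\sum_kV_k$ satisfies $\dot V\le-2\alpha V$ and $W/2\le V\le3W/2$. Therefore
\begin{equation}\label{fast}
W(T)\le w_0\quad\Longrightarrow\quad W(t)\le3W(T)e^{-2\alpha(t-T)}\quad\text{for }t\ge T .
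\end{equation}
If $W(0)\le w$, then \eqref{slow} shows that $W(T)\le w_0$ for $T:=c_w^{-1}\max\{0,\ln(3w/w_0)\}$. As $W$ is nonincreasing,
$$
W(t)\le3e^{2\alpha T}W(0)e^{-2\alpha t}\qquad\text{for all }t\ge0 .
$$
This proves \eqref{rate}, with $\mu$ taken as the best constant on each ball of initial errors. The constants of different VSRs were combined only through minima and maxima, which proves the last claim.
\end{proof}

The main result of the paper can now be stated.

\begin{theorem}\label{main}
Under {\rm(A1)--(A2)}, let $x^\star\in\mathcal E$ and $0<\alpha<\alpha^\star$. There are schedules and thresholds $\theta_k$ for which the decentralized PI \eqref{y}, \eqref{pi} renders $(x^\star,\zeta^\star)$ GAS whenever $K_{P,k}\ge\theta_k\mathbb I_2$ and $K_{I,k}>0$. If moreover $K_{I,k}\ge2\alpha K_{P,k}$, all trajectories converge at rate $\alpha$, in the sense of \eqref{rate}. The design at each VSR uses only $\alpha$, its own parameters and operating point, and the parameters of the lines attached to it.
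\end{theorem}
\begin{proof}
Take the schedules of Lemma \ref{lemsched}, the sets $\mathcal B_k=\{\|z_k^\star\|\}$ and any $\epsilon_k>0$ satisfying \eqref{eps}. Then apply Proposition \ref{propi}.
\end{proof}

\begin{remark}
For $\rho\equiv\rho^\star$ one finds $y=i-\rho^\star v$, $S=\frac12\|\tilde z\|^2$, $h\equiv1$ and $\Phi=-P(\tilde z)$. Then \eqref{pi} is the PI--PBC, up to the sign convention and the scaling of the gains, and \eqref{Sdot} is the passivity identity behind \cite[Prop.~4.2]{ZOB}.
\end{remark}

\begin{remark}
The admission of lossless converters is a real extension. If $R=G=0$ at all VSRs, add the same constant to all voltages and keep $i=\rho^\star v$. Equations \eqref{pf} remain valid, so the PI--PBC has a continuum of equilibria through $x^\star$ and is not asymptotically stable for any gains. The same is true of the controller of \cite[Prop.~6.4]{ZOB} and of the PID--PBC without leakage, because they integrate the same output.
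\end{remark}

\section{Performance Limitations}\label{sec5}

Theorem \ref{main} has three restrictions: the bound $\alpha^\star$, the gain thresholds, and the dependence of the prefactor on the initial error. This section shows that each reflects an actual obstruction, and then evaluates the bound on a benchmark.

\subsection{Limits on the rate}

A rate $\alpha>0$ is called \emph{attainable} at $x^\star$ if there is a constant $\kappa$ with the following property: from every $x(0)$ near $x^\star$, some locally integrable control achieves $|\tilde x(t)|\le\kappa|\tilde x(0)|e^{-\alpha t}$ for all $t\ge0$. This control may be centralized or open--loop. By Theorem \ref{main} with $\zeta(0)=\zeta^\star$, every $\alpha<\alpha^\star$ is attainable.

\begin{proposition}\label{procycle}
If the graph has a cycle whose lines all satisfy $\RL_l/\LL_l=\alpha_L$, then no rate above $\alpha_L$ is attainable. If in addition $\Lambda_k\ge\alpha_L$ for all $k$, the supremum of the attainable rates is $\alpha^\star$.
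\end{proposition}
\begin{proof}
Let $\eta\in\{0,\pm1\}^\ell$ be the oriented indicator vector of the cycle, so that $M\eta=0$. By \eqref{lines}, the loop flux $\psi:=\sum_l\eta_l\LL_l\tilde I_l$ satisfies $\dot\psi=-\alpha_L\psi$ for every control. This proves the first claim, and the second follows from Theorem \ref{main}.
\end{proof}

The first hypothesis holds in every grid that has a cycle and is built with one type of cable. The next result shows that the inverter term in \eqref{astar} is also needed.

\begin{proposition}\label{proinv}
Take any VSR and operating point with $v^\star>0$, $i_d^\star<0$, $i_q^\star=0$ and $\beta>\lambda_0$, and any number $\alpha_L>\beta$. There are a three--terminal system with line ratios $\alpha_L$ and a point $x^\star\in\mathcal E$, containing this VSR at this operating point, for which the supremum of the attainable rates is $\alpha^\star=\beta$.
\end{proposition}
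\begin{proof}
Let $\delta:=(C+L|\rho^\star|^2)(\beta-\lambda_0)>0$, and let $j^\star<0$ be the left--hand side of \eqref{pf}. Stations 1 and 2 are copies of the given VSR, both at the given operating point. Each is joined to station 3 by a line with
$$
\LL=\frac1{\delta(\alpha_L-\beta)},\qquad \RL=\alpha_L\LL,\qquad\text{so that}\quad \RL-\beta\LL=\frac1\delta .
$$
Station 3 is lossless, with $v_3^\star=v^\star-\RL j^\star>0$, $i_{q,3}^\star=0$ and $i_{d,3}^\star=-2j^\star v_3^\star/v_{d,3}>0$. By Lemma \ref{lemeq}, these values define a point of $\mathcal E$. Since $\Lambda_3=+\infty$, one has $\alpha^\star=\beta$.

The identity $E=(2R-\beta L)i^\star$ and \eqref{pf} give $\beta C-2G-j^\star/v^\star=\delta$. Expanding \eqref{balance} at the equilibrium, the terms linear in $\ti$ cancel, and
$$
\dot H_k+\beta\big(H_k-H_k(z^\star)\big)=v^\star(\delta\tilde v_k-\tj_k)+O(|\tilde x|^2),\qquad k=1,2 .
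$$
The remainder is a quadratic form in $\tilde x$ that does not involve the control. By \eqref{lines}, the difference $J:=j_1-j_2$ satisfies $\LL(\dot J+\beta J)=v_1-v_2-J/\delta$. Hence $\psi:=H_1-H_2-v^\star\delta\LL J$ obeys, for every control,
$$
\dot\psi=-\beta\psi+O(|\tilde x|^2).
$$
Suppose that some $\alpha>\beta$ is attainable. Since $\psi(x^\star)=0$, the function $e^{\beta t}\psi$ tends to zero along the corresponding trajectories. Integrating its derivative over $[0,\infty)$ gives $\psi(x(0))=O(|\tilde x(0)|^2)$ for all $x(0)$ near $x^\star$. This contradicts $\nabla\psi(x^\star)\ne0$. Rates below $\beta$ are attainable by Theorem \ref{main}.
\end{proof}

\begin{remark}
It is not claimed that $\alpha^\star$ is optimal for every individual network. Also, Proposition \ref{proinv} does not cover the remaining cases in which $\Lambda$ is finite, namely $\beta=\lambda_0$ and operation beyond the maximum power point, $i_d^\star>v_d/(2R)$.
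\end{remark}

\subsection{Limits on the gains and on the prefactor}

The PI--PBC is stable for all positive gains. In the setting of the performance analysis of \cite{ZOB}, that is, one VSR with constant DC current, this very property forces the zero dynamics to be slow.

\begin{proposition}\label{progain}
Consider \eqref{vsr} with $j\equiv j^\star$ and an equilibrium $z^\star$. Let $y(z)\in\rea^2$ be any smooth output that vanishes at $z^\star$ and has relative degree $\{1,1\}$ there, and let $-\lambda$ be the zero of the linearization. If the equilibrium is stable under $u=k_Py+k_I\zeta$, $\dot\zeta=y$ for all scalars $k_P,k_I>0$, then $\lambda\le2R/L+G/C$.
\end{proposition}
\begin{proof}
Let $(\mathsf A,\mathsf B,\mathsf C)$ be the linearization, for which $\operatorname{tr}\mathsf A=-2R/L-G/C$. Letting $k_P\to0$ shows that, for every $k_I>0$, the matrix
$$
\begin{bmatrix}\mathsf A&k_I\mathsf B\\ \mathsf C&0\end{bmatrix}
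$$
has its spectrum in the closed left half--plane. Its trace is $\operatorname{tr}\mathsf A$, so each eigenvalue has real part at least $\operatorname{tr}\mathsf A$. As $k_I\to\infty$, its characteristic polynomial in $\xi$, divided by $k_I^2$, converges to
$$
\det\begin{bmatrix}\xi\mathbb I_3-\mathsf A&-\mathsf B\\-\mathsf C&0\end{bmatrix}.
$$
This is a polynomial of degree one with root $-\lambda$. By Hurwitz's theorem one eigenvalue tends to $-\lambda$, and hence $-\lambda\ge\operatorname{tr}\mathsf A$.
\end{proof}

\begin{remark}
The function $\mu$ in \eqref{rate} cannot in general be a constant. For an isolated VSR let $\varpi:=\max\{R/L,G/C\}$. For every control, \eqref{balance} gives $\dot r\ge-\varpi r-v_d/\sqrt L$ while $r>0$, and so $r(t)\ge r(0)e^{-\varpi t}-v_dt/\sqrt L$. Letting $r(0)\to\infty$ excludes a constant prefactor when $\alpha>\varpi$. Near the equilibrium, \eqref{fast} bounds the prefactor for $W$ by $3$.
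\end{remark}

\subsection{The three--terminal benchmark}

The benchmark of \cite{ZOB} has $L=40$\,mH, $C=20\,\mu$F, $R=0.01\,\Omega$, $G=0$ and $v_d=130$\,kV. Its two line ratios are about $6915\,\mathrm s^{-1}$ and $7874\,\mathrm s^{-1}$. Over its five operating points the largest inverter current is $1588$\,A, for which $\beta\approx2047\,\mathrm s^{-1}$. Thus $\alpha^\star>2000\,\mathrm s^{-1}$ at all of them, against the rate of about $0.04\,\mathrm s^{-1}$ reported for the PI--PBC. These figures are evaluations of \eqref{astar} for the averaged model, not simulation results.

The proof of Lemma \ref{lemsched} varies the schedule over a short interval, but this is only a convenience. For a target rate $\lambda_d$, and with $\sigma$ as in that proof, take
$$
\rho(s)=\sqrt{C/L}\,\col\big(\sinh\varphi(s),0\big),\qquad
\varphi(s)=\varphi^\star-\frac{\lambda_d\sqrt L}{v_d}\,\sigma(s-s^\star),
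$$
where $\varphi^\star$ is fixed by $\rho(s^\star)=\rho^\star$. Let $\iota(s)$ be the direct current at $\gamma(s)$, so that $|\iota|\le|s|/\sqrt L$. Then \eqref{slopes} becomes
$$
m\nu'=1+\sigma'\frac{\lambda_dL\iota}{v_d},\qquad
\lambda=(G+R|\rho|^2)\frac{\nu'}{m}+\sigma'\lambda_d\Big(1-\frac{2R\iota}{v_d}\Big).
$$
Consider the slack bus at $i_d^\star=-1260$\,A and $v^\star=100$\,kV, and choose $\lambda_d=1000\,\mathrm s^{-1}$ and $\tau=s^\star/4$. Where $\sigma'\neq0$ one has $|\iota|<3210$\,A, which is below $v_d/(L\lambda_d)=3250$\,A. The schedule is therefore admissible, and $\lambda>999\,\mathrm s^{-1}$ wherever $\sigma'=1$. Taking $\sigma'=1$ for $|s-s^\star|\le s^\star/5$ covers DC voltages from about $86$\,kV to $110$\,kV.

\section{Operation with Non--assignable References}\label{sec6}

In practice the references come from an imperfect model of the grid and do not solve \eqref{pf}. The output \eqref{y} does not contain $x^\star$, and the thresholds of Proposition \ref{propi} are uniform over $\mathcal B_k$. It is thus enough to know that an equilibrium exists on the scheduled curves.

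\begin{proposition}\label{proref}
Let the local data be as in Proposition \ref{propi}. Let $\mathbf v^{\rm ref}\in\rea^n$, $\delta>0$ and $s_k^\pm:=\nu_k^{-1}(v_k^{\rm ref}\pm\delta)$. Suppose that, for all $k$,
\begin{equation}\label{mismatch}
[s_k^-,s_k^+]\subset\mathcal B_k,\qquad f_k(s_k^+)\le(Y\mathbf v^{\rm ref})_k\le f_k(s_k^-).
\end{equation}
Then there is $x^\star\in\mathcal E$, with $|v_k^\star-v_k^{\rm ref}|\le\delta$ for all $k$, for which conclusions (i) and (ii) of Proposition \ref{propi} hold.
\end{proposition}
\begin{proof}
On the box $|v_k-v_k^{\rm ref}|\le\delta$, $k=1,\dots,n$, consider the continuous functions
$$
\Gamma_k(\mathbf v):=(Y\mathbf v)_k-f_k\big(\nu_k^{-1}(v_k)\big).
$$
The matrix $Y$ has zero row sums and nonpositive off--diagonal entries. On the face $v_k=v_k^{\rm ref}+\delta$ this gives $(Y\mathbf v)_k\ge(Y\mathbf v^{\rm ref})_k$, so $\Gamma_k\ge0$ by \eqref{mismatch}. In the same way, $\Gamma_k\le0$ on the opposite face. By the Poincar\'e--Miranda theorem \cite{KUL}, continuous functions with these signs have a common zero $\mathbf v^\star$ in the box. Set $z_k^\star:=\gamma_k(\nu_k^{-1}(v_k^\star))$ and define $I^\star$ as in Lemma \ref{lemeq}. Then \eqref{pf} holds, so $x^\star\in\mathcal E$ and Proposition \ref{propi} applies.
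\end{proof}

Condition \eqref{mismatch} asks that the current mismatch at each station be no larger than what its droop characteristic supplies over a voltage deviation $\delta$. By comparison, the GAS outer loop of \cite{ZOB} assumes exactly assignable references.

\section{Conclusions and Future Perspectives}\label{sec7}

The slow transients of the PI--PBC in HVDC systems are not a necessary cost of decentralization, of the PI structure or of global stability. For the averaged model with unconstrained duty cycles, scheduling the references by the stored energy gives a decentralized PI that is globally stable when its gains exceed local thresholds. It achieves any rate below $\alpha^\star$, needs no converter losses, and tolerates inexact references. On the networks of Propositions \ref{procycle} and \ref{proinv} the corresponding term of $\alpha^\star$ cannot be exceeded by any control.

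Several questions remain. The thresholds are proved to be finite and local, but they are not given in closed form. It is not known whether the global result survives duty--cycle saturation, or errors in the values of $L$ and $C$ used in the output. Finally, the optimal rate of an individual radial network, and the extension to distributed--parameter cables, are left open.

\begin{thebibliography}{99}

\bibitem{BER}
G.~Bergna-Diaz, D.~Zonetti, S.~Sanchez, R.~Ortega, and E.~Tedeschi.
PI passivity-based control and performance analysis of MMC multiterminal HVDC systems.
\emph{IEEE J. Emerging and Selected Topics in Power Electronics}, 7(4), 2019.

\bibitem{BONH}
A.~Bobtsov, R.~Ortega, N.~Nikolaev, and W.~He.
A globally stable practically implementable PI passivity-based controller for switched power converters.
\emph{Int. J. Adaptive Control and Signal Processing}, 35(11):2155--2174, 2021.

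\bibitem{BIW}
C.I.~Byrnes, A.~Isidori, and J.C.~Willems.
Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems.
\emph{IEEE Trans. Automatic Control}, 36(11):1228--1240, 1991.

\bibitem{CIS}
R.~Cisneros et al.
Global tracking passivity-based PI control of bilinear systems and its application to the boost and modular multilevel converters.
arXiv:1503.07376, 2015.

\bibitem{GE}
P.~Ge, M.S.~Javaid, X.~Tan, J.~Gao, D.~Angeli, J.~Bialek, and B.~Chaudhuri.
Decentralized control synthesis in IBR-dominated power systems: A block diagonal dominance based approach.
arXiv:2608.01236, 2026.

\bibitem{GSRG}
A.~Gensior, H.~Sira-Ram\'irez, J.~Rudolph, and H.~G\"uldner.
On some nonlinear current controllers for three-phase boost rectifiers.
\emph{IEEE Trans. Industrial Electronics}, 56(2), 2009.

\bibitem{HOLE}
M.~Hernandez-Gomez, R.~Ortega, F.~Lamnabhi-Lagarrigue, and G.~Escobar.
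Adaptive PI stabilization of switched power converters.
\emph{IEEE Trans. Control Systems Technology}, 18(3):688--698, 2010.

\bibitem{HAP}
G.H.~Hines, M.~Arcak, and A.K.~Packard.
Equilibrium-independent passivity: A new definition and numerical certification.
\emph{Automatica}, 47(9), 2011.

\bibitem{JOGC}
B.~Jayawardhana, R.~Ortega, E.~Garc\'ia-Canseco, and F.~Casta\~nos.
Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits.
In \emph{45th IEEE Conference on Decision and Control}, pages 3808--3812, 2006.

\bibitem{KCSP}
K.C.~Kosaraju, M.~Cucuzzella, J.M.A.~Scherpen, and R.~Pasumarthy.
Differentiation and passivity for control of Brayton--Moser systems.
\emph{IEEE Trans. Automatic Control}, 66(3), 2021.

\bibitem{KUL}
W.~Kulpa.
The Poincar\'e--Miranda theorem.
\emph{American Mathematical Monthly}, 104(6):545--550, 1997.

\bibitem{MOR}
A.~Moreschini et al.
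Globally stable discrete time PID passivity-based control of power converters: Simulation and experimental results.
arXiv:2508.18719, 2025.

\bibitem{PMSM}
R.~Ortega et al.
Permanent magnet synchronous motors are globally asymptotically stabilizable with PI current control.
\emph{Automatica}, 98, 2018. arXiv:1806.01419.

\bibitem{SV}
S.R.~Sanders and G.C.~Verghese.
Lyapunov-based control for switched power converters.
\emph{IEEE Trans. Power Electronics}, 7(1):17--24, 1992.

\bibitem{SHE}
D.~Shepard.
A two-dimensional interpolation function for irregularly-spaced data.
In \emph{23rd ACM National Conference}, pages 517--524, 1968.

\bibitem{ZBOM}
D.~Zonetti, G.~Bergna-Diaz, R.~Ortega, and N.~Monshizadeh.
PID passivity-based droop control of power converters: Large-signal stability, robustness and performance.
\emph{Int. J. Robust and Nonlinear Control}, 32(3), 2022. arXiv:2101.05047.

\bibitem{ZOB}
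D.~Zonetti, R.~Ortega, and A.~Benchaib.
Modeling and control of HVDC transmission systems: From theory to practice and back.
\emph{Control Engineering Practice}, 45, 2015. arXiv:1406.4392, whose numbering is used here.

\end{thebibliography}

\end{document}
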